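# How to Prove Duality for Ordered Two-Way Tables without a Network

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Chung's duality theorem for the $L_1$ fit of a real two-way table by nondecreasing row and column effects. When the entries are linearly independent over the rationals, one formula turns an optimal fit into an optimal dual matrix with entries $0,\pm1$. The theorem for all real tables follows by continuity.

## 1. Introduction

Let $A=(a_{ij})$ be a real $m\times n$ matrix. A *fit* is a pair $(r,s)$ of real vectors with $r_1\le\cdots\le r_m$ and $s_1\le\cdots\le s_n$. Its *residuals* are $z_{ij}=a_{ij}-r_i-s_j$, and its *cost* is $\sum_{i,j}|z_{ij}|$. We consider the problem

$$(P):\quad \min\ \sum_{i=1}^m\sum_{j=1}^n|a_{ij}-r_i-s_j|\quad\text{over all fits }(r,s).$$

Network methods were applied to the unordered problem by Armstrong and Frome [1] and Fink [2], and to order-restricted approximation by Jewell [3]. Chung [4, Theorem 2.3] characterized the solutions of (P) by a dual problem over matrices with entries $0,\pm1$. His proof builds a procedure on the painted network algorithm and establishes its invariants and termination in six propositions. Standard theory gives two other proofs. One combines linear programming duality with total unimodularity [5]. The other, the simplest self-contained proof known to us, uses the negative cycle criterion [6, Chapter 9], whose history is told in [7]. It encodes an optimal dual matrix as a circulation and forms the residual network, which here has six kinds of arcs. It then excludes negative cycles by augmentation, constructs potentials from shortest paths, and translates the arc inequalities back to the table.

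The proof below replaces these steps by one calculation on the table itself (Proposition 3.2). We move the data slightly and move an optimal fit along with it, so that the cost changes by a linear form with integer coefficients. These coefficients are the dual solution. No graph, separation theorem or integrality theorem is used. The only analysis needed is that a minimum is attained and that an equality of continuous functions extends from a dense set. We obtain the whole duality theorem, but we do not offer a replacement for Chung's algorithm as a method of computation.

Several underlying ideas are old. Dual variables are classically read as marginal values [5], and Charnes [8] removed degeneracy by perturbing the data. Integrality of linear forms has been deduced from integrality of optimal values by Edmonds and Giles [9] and by Thurston; de la Salle's proof [10] of Thurston's result is the argument closest in spirit to ours. Using coordinates over $\mathbb Q$ to preserve additive relations among real numbers is familiar from proofs of Dehn's theorem on tiling rectangles by squares [11]. Our contribution is Construction 3.1 and its use, which we have not seen elsewhere. None of the cited results is used in the proof.

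## 2. Dual Problem

For $m\times n$ matrices write $\langle w,A\rangle=\sum_{i,j}w_{ij}a_{ij}$ and $\|A\|=\sum_{i,j}|a_{ij}|$. Let $W_i$ be the $i$th row sum of $w$ and $W^j$ its $j$th column sum. The dual problem of [4] is

$$(D):\quad\max\ \langle w,A\rangle$$

subject to

$$\begin{aligned}
(D\text{-}1):\quad& w_{ij}\in\{0,\pm1\},\\
(D\text{-}2):\quad& b_i\ge0\ \ (0<i<m),\qquad c_j\ge0\ \ (0<j<n),\\
(D\text{-}3):\quad& W_i=b_i-b_{i-1}\ \ (1\le i\le m),\qquad W^j=c_j-c_{j-1}\ \ (1\le j\le n),\\
& b_0=b_m=c_0=c_n=0.
\end{aligned}$$

Necessarily $b_k=W_1+\cdots+W_k$ and $c_l=W^1+\cdots+W^l$, so we speak of a *feasible matrix* $w$. The feasible matrices form a finite set that contains $0$ and does not depend on $A$. Hence (D) has a maximum $\nu(A)$, which is continuous in $A$.

For a fit $(r,s)$ and a feasible $w$, the two conditions of [4] are as follows.

CONDITION A: $w_{ij}=\operatorname{sgn}z_{ij}$ in every cell with $z_{ij}\ne0$.

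CONDITION B: $\sum_i r_iW_i=0$ and $\sum_j s_jW^j=0$.

LEMMA 2.1. *The minimum in (P) is attained. Its value $\mu(A)$ satisfies*

(a) $|\mu(A+H)-\mu(A)|\le\|H\|$ *for every matrix $H$;*

(b) $\mu(A+H)\ge\mu(A)$ *if $h_{ij}=u_i+v_j$ with $u$ and $v$ nonincreasing;*

(c) $\mu(tA)=t\mu(A)$ *for $t>0$.*

PROOF: By moving a constant from $r$ to $s$ we may take $r_1=0$. The fits with $r_1=0$ and cost at most $\|A\|$ form a nonempty closed set. It is bounded, since the first row of residuals bounds $s$ and the first column then bounds $r$. So the minimum is attained.

For (a), adding $H$ changes the cost of every fit by at most $\|H\|$. For (b), any fit $(r,s)$ has the same residuals for $A+H$ as the fit $(r-u,s-v)$ has for $A$. For (c), scale the fits by $t$. ∎

The next lemma is the easy half of duality, as in [4].

LEMMA 2.2. *Every fit $(r,s)$ and every feasible $w$ satisfy $\langle w,A\rangle\le\sum_{i,j}|z_{ij}|$, with equality exactly when Conditions A and B hold.*

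PROOF: Since $a_{ij}=z_{ij}+r_i+s_j$,

$$\sum_{i,j}|z_{ij}|-\langle w,A\rangle=\sum_{i,j}\bigl(|z_{ij}|-w_{ij}z_{ij}\bigr)+\Bigl(-\sum_i r_iW_i\Bigr)+\Bigl(-\sum_j s_jW^j\Bigr).$$

The first term on the right is nonnegative and vanishes exactly under Condition A. Summation by parts turns the other two into $\sum_{i<m}b_i(r_{i+1}-r_i)$ and $\sum_{j<n}c_j(s_{j+1}-s_j)$. So they are nonnegative too, and Condition B says that both vanish. ∎

THEOREM 2.3 (Duality Theorem). *For every real matrix $A$, the problems (P) and (D) have optimal solutions, and $\mu(A)=\nu(A)$. A fit $(r,s)$ and a feasible matrix $w$ are optimal for (P) and (D), respectively, if and only if Conditions A and B hold.*

Existence has been shown, and Lemma 2.2 gives $\nu\le\mu$ and the sufficiency of the conditions. The equality $\mu=\nu$ and the necessity are proved in the next section.

## 3. Perturbation

Call $A$ *generic* if its $mn$ entries are linearly independent over $\mathbb Q$. Let $E_{ij}$ be the matrix with $1$ in cell $(i,j)$ and $0$ elsewhere. The plan is to let an optimal fit follow the data in such a way that equal effects stay equal and zero residuals stay zero.

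**Construction 3.1.** Let $A$ be generic, and let $\Gamma$ be the additive subgroup of $\mathbb R$ generated by its entries. Choose a representative of each coset of $\Gamma$. If $\bar x$ represents the coset of $x$, there is a unique integer matrix $M(x)$ with $x=\bar x+\langle M(x),A\rangle$. By uniqueness,

$$M(x+a_{ij})=M(x)+E_{ij}.\tag{1}$$

Take any optimal fit $(r,s)$, with residuals $z_{ij}$, and define the integer matrices

$$Z_{ij}=E_{ij}-M(r_i)+M(-s_j),\qquad w=\sum_{i,j}(\operatorname{sgn}z_{ij})\,Z_{ij}.$$

(Only the cosets of the $m+n$ numbers $r_i$ and $-s_j$ are used.)

PROPOSITION 3.2. *For generic $A$ and this $w$, every sufficiently small matrix $H$ satisfies*

$$\mu(A+H)\le\mu(A)+\langle w,H\rangle.$$

PROOF: Put

$$r_i'=r_i+\langle M(r_i),H\rangle,\qquad s_j'=s_j-\langle M(-s_j),H\rangle.$$

Equal entries of $r$, or of $s$, move equally, and strict inequalities persist for small $H$. So $(r',s')$ is a fit. Its residuals for $A+H$ are $z_{ij}+\langle Z_{ij},H\rangle$.

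If $z_{ij}=0$, then $r_i=-s_j+a_{ij}$, so $Z_{ij}=0$ by (1) and the residual stays zero. The other residuals keep their signs for small $H$. The cost of $(r',s')$ for $A+H$ is therefore

$$\sum_{i,j}(\operatorname{sgn}z_{ij})\bigl(z_{ij}+\langle Z_{ij},H\rangle\bigr)=\mu(A)+\langle w,H\rangle.\qquad∎$$

PROPOSITION 3.3. *For generic $A$, the matrix $w$ is feasible and $\langle w,A\rangle\ge\mu(A)$.*

PROOF: For any fixed $H$ and small $t>0$, Proposition 3.2 gives

$$\langle w,H\rangle\ge\frac{\mu(A+tH)-\mu(A)}{t}.$$

Apply the three parts of Lemma 2.1 in turn.

(a) Taking $H=\pm E_{ij}$ gives $\pm w_{ij}\ge-1$. As $w_{ij}$ is an integer, (D-1) holds.

(b) Taking for $H$ the indicator matrix of the first $k$ rows gives $b_k:=W_1+\cdots+W_k\ge0$. The first $l$ columns likewise give $c_l:=W^1+\cdots+W^l\ge0$. The constant matrix $-1$ gives $b_m=c_n\le0$. Thus (D-2) and (D-3) hold.

(c) Taking $H=A$ gives $\langle w,A\rangle\ge\mu(A)$. ∎

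PROOF OF THEOREM 2.3: By Proposition 3.3 and Lemma 2.2, $\mu(A)=\nu(A)$ for generic $A$. Generic matrices are dense, because the entries can be chosen successively, each outside the countable rational span of the earlier ones. Both $\mu$ and $\nu$ are continuous, so $\mu(A)=\nu(A)$ for every real $A$.

Finally, for any optimal fit $(r,s)$ and any optimal $w$,

$$\sum_{i,j}|z_{ij}|=\mu(A)=\nu(A)=\langle w,A\rangle,$$

and Lemma 2.2 yields Conditions A and B. ∎
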